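\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\bv}[1]{\boldsymbol{#1}}
\newcommand{\tv}[1]{\tilde{\bv{#1}}}
\newcommand{\dv}[1]{\dot{\bv{#1}}}
\newcommand{\hv}[1]{\hat{\bv{#1}}}
\newcommand{\cv}[1]{\check{\bv{#1}}}
\newcommand{\Ps}{\mathbb{P}_s}
\newcommand{\crs}{_{\times}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\avg}[1]{\left\langle #1 \right\rangle}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}

\begin{document}

\title{Nonlinear Complementary Attitude Filters at Small Noise:
Motion-Independent Accuracy and Minimax Optimality for Isotropic Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

Attitude and gyro bias are usually estimated either with the multiplicative
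extended Kalman filter (MEKF) \cite{Leff82} or with Mahony's nonlinear
complementary filter \cite{Maho08}. Jensen \cite{Jens11} connected the two. He
allowed matrix gains in the complementary filter and observed that the constant
gain MEKF, whose gains are computed for a body at rest, belongs to the enlarged
class. His analysis concerns stability in the absence of noise. It leaves open
the question that decides which filter to use: how much accuracy is lost by
keeping the rest gains while the body moves?

Partial answers are known. On a single axis, the complementary filter is a
steady-state Kalman filter \cite{Higg75}, with accuracy given by Farrenkopf's
formula \cite{Farr78,Mark00}. On $SO(3)$ without gyro bias, the error of an
invariant fixed gain filter does not depend on the trajectory, and Barrau and
Bonnabel \cite{Barr15} studied its stationary distribution. A bias state destroys
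this property \cite{Forn22}. With bias, mean square ultimate bounds have been
given for modified complementary filters \cite{Hash19}, and comparisons with the
MEKF have been made by simulation \cite{Zama15}. Small-noise efficiency is also
known for extended Kalman filters that propagate a covariance \cite{Pica91}. No
earlier work appears to determine the accuracy of a constant gain attitude and
bias filter under general motion, or to compare it with the best possible
accuracy.

This work does both, for the nonlinear model with white measurement noise and a
random walk bias. Accuracy means long-run mean square attitude error, to leading
order as the noise becomes small. The motion is any deterministic one with bounded
angular rate, and the initial errors are arbitrary. There are three results.
\begin{enumerate}
\item Consider Jensen's filter with a scalar integral gain and a proportional gain
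fixed in the inertial frame, and suppose that the weighted reference vectors have
either three distinct principal moments or three equal ones. A weighted mean square
error of this filter has an explicit value that is \emph{the same for every
motion} (Theorem~\ref{thm:acc}).
\item If the vector sensors are equally informative about all axes, the constant
gain MEKF is Mahony's filter, and it is \emph{minimax optimal}. It achieves
Farrenkopf's accuracy along every motion, and no estimator has a smaller worst-case
error (Theorem~\ref{thm:iso}). The competitors include the full MEKF, particle
filters and exact Bayesian filters.
\item For any sensor geometry with two non-parallel references, a constant gain
filter guarded by an auxiliary complementary filter comes within a factor
$3^{1/4}<1.32$ of the minimax mean square error. This holds for every weighting of
the principal axes. For one particular weighting, the guarded constant gain MEKF is
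exactly minimax (Theorem~\ref{thm:aniso}).
\end{enumerate}

The reason is an energy balance. Near the true state, noise feeds the Lyapunov
function of \cite{Maho08,Jens11} at a rate that does not depend on the motion, and
only the attitude error drains it. Most of the work goes into showing that, over an
infinite horizon, the time spent far from the true state is negligible.

\section{Attitude Estimation with Noise}

A \emph{motion} is a deterministic path $C(t)\in SO(3)$, $t\ge0$, with
$\dot C=C\bv\omega\crs$ for a bounded measurable angular velocity $\bv\omega$. The
matrix $C$ maps body to inertial coordinates. Fix $\Omega>0$, and let $\mathcal M$
be the set of motions with $|\bv\omega|\le\Omega$.

The sensors are a rate gyro and measurements of finitely many constant inertial
unit vectors $\bv r_n$, at least two of which are non-parallel. The model is that of
\cite{Jens11}, written with stochastic differentials:
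\begin{subequations}\label{eqn:model}
\begin{align}
\dd\bv y_\omega&=(\bv\omega+\bv b)\,\dd t+\eps\sigma_\omega\,\dd\bv\eta_\omega,
\qquad \dd\bv b=\eps\sigma_b\,\dd\bv\eta_b,\\
\dd\bv y_n&=C^T\bv r_n\,\dd t+\eps\sigma_n\,\dd\bv\eta_n .
\end{align}
\end{subequations}
The $\bv\eta$'s are independent standard Brownian motions in $\mathbb R^3$, the
$\sigma$'s are fixed and positive, and $\eps$ sets the noise level. The information
matrix of the vector sensors is
\[
S=\sum_n\sigma_n^{-2}\,(I-\bv r_n\bv r_n^T)>0 .
\]
The sensors are \emph{isotropic} if $S$ is a multiple of $I$, as for three
orthogonal references with equal noise.

An \emph{estimator} is any measurable rule that forms $\hat C(t)\in SO(3)$ from the
measurements up to time $t$. It may depend on $\eps$, $\Omega$ and $\bv b(0)$. Its
error in the inertial frame is
\[
E=C\hat C^T=\exp(\bv x\crs),\qquad \theta=|\bv x|\le\pi .
\]
For a bounded process $\ell$, write
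\[
\avg{\ell}=\limsup_{T\to\infty}\frac1T\int_0^T\Ex\,\ell(t)\,\dd t .
\]
For an event, the same brackets denote the average of its indicator. Given a
symmetric weight $W>0$, the risk and the minimax risk are
\[
R_W(\hat C,C)=\avg{\bv x^TW\bv x},\qquad
R_W^*=\inf_{\hat C}\,\sup_{C\in\mathcal M}R_W(\hat C,C).
\]
In particular, $R_I$ is the mean square error angle.

\section{Multiplicative Extended Kalman Filter and a Lower Bound}

For a body at rest at $C=I$, the steady-state covariance of the MEKF is $\eps^2P$,
where
\begin{equation}\label{eqn:are}
FP+PF^T+Q-P\,\diag(S,0)\,P=0,\qquad
F=\begin{bmatrix}0&-I\\0&0\end{bmatrix},
\end{equation}
and $Q=\diag(\sigma_\omega^2I,\sigma_b^2I)$. Substitution shows that the positive
definite solution is
\begin{equation}\label{eqn:P}
P=\begin{bmatrix}P_a&P_c\\P_c&P_b\end{bmatrix},\qquad
\begin{aligned}
P_a&=\big(\sigma_\omega^2S^{-1}+2\sigma_bS^{-3/2}\big)^{1/2},\\
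P_c&=-\sigma_bS^{-1/2},\qquad P_b=\sigma_bS^{1/2}P_a .
\end{aligned}
\end{equation}
On each principal axis, $P_a$ is the continuous-time form of Farrenkopf's formula.
If the bias were known, it would be replaced by $P_0=\sigma_\omega S^{-1/2}$.

These matrices limit the accuracy of all estimators. An estimator can be exact on
one motion by guessing it, so a lower bound must refer to a neighborhood of motions.
The proof uses the van Trees inequality in the manner of Gill and Levit
\cite{Gill95}, in the following form. Let the data be white Gaussian noise plus a
signal that depends smoothly on $\bv\vartheta\in\mathbb R^k$, and let $\bv\vartheta$
have a $C^1$ prior density $\varpi$. If $I_{\bv a}$ is the Fisher information in a
fixed direction $\bv a$, then every bounded estimate $\hat l$ of a linear functional
$l(\bv\vartheta)$ satisfies
\begin{equation}\label{eqn:vt}
\Ex\,\big(\hat l-l(\bv\vartheta)\big)^2\ \ge\
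\frac{l(\bv a)^2}{\Ex\,I_{\bv a}+\int(\partial_{\bv a}\varpi)^2/\varpi}.
\end{equation}

\begin{thm}[Lower bound for all estimators]\label{thm:low}
Let $W>0$ and $\delta>0$. Let $C_0$ be a motion with angular velocity $\bv\omega_0$,
and let $\mathcal N$ be the set of motions with
$\|C-C_0\|+|\bv\omega-\bv\omega_0|\le\delta$ at all times. Then
\[
\liminf_{\eps\to0}\ \eps^{-2}\inf_{\hat C}\sup_{C\in\mathcal N}R_W(\hat C,C)
\ \ge\ \tr(W\Pi)
\]
holds with $\Pi=P_0$. If $C_0\equiv I$, it holds with $\Pi=P_a$. In particular,
$\liminf_{\eps\to0}\eps^{-2}R_W^*\ge\tr(WP_a)$.
\end{thm}

\begin{proof}
\emph{A perturbation that is hard to detect.} For a path
$\bv\xi=(\bv\xi_a,\bv\xi_b)$ in $\mathbb R^6$, put
\[
\mathcal E(\bv\xi)=\int_{-\infty}^0\Big(\bv\xi_a^TS\bv\xi_a
+\sigma_\omega^{-2}|\dv\xi_a+\bv\xi_b|^2+\sigma_b^{-2}|\dv\xi_b|^2\Big)\dd t .
\]
For each $\bv u\ne\bv0$ there is a smooth path, decaying exponentially as
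$t\to-\infty$, with
\begin{equation}\label{eqn:test}
\bv u^T\bv\xi_a(0)=\mathcal E(\bv\xi)=\bv u^T\Pi\bv u .
\end{equation}
For $\Pi=P_0$, take $\bv\xi_a=\exp(t\sigma_\omega S^{1/2})P_0\bv u$ and
$\bv\xi_b=\bv0$. For $\Pi=P_a$, solve $\dv\xi=(F+QP^{-1})\bv\xi$ with
$\bv\xi(0)=P(\bv u,\bv0)$. By (\ref{eqn:are}),
\[
\frac{\dd}{\dd t}\,\bv\xi^TP^{-1}\bv\xi
=\bv\xi_a^TS\bv\xi_a+\bv\xi^TP^{-1}QP^{-1}\bv\xi .
\]
The right side is positive definite and equals the integrand of $\mathcal E$, which
gives both the decay and (\ref{eqn:test}). Now cut $\bv\xi$ off smoothly so that it
vanishes for $t\le-\tau$. The change in $\mathcal E$ tends to zero as
$\tau\to\infty$.

\emph{A prior on motions.} Fix $h,L>0$. Let $\bv X(t)$ be continuous and linear
between the nodes $0,h,2h,\ldots$. Let the coordinates of its nodal values be
independent, with density $L^{-1}\cos^2(\pi X/2L)$ on $[-L,L]$. This density has
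Fisher information $\pi^2/L^2$. Set $C=\exp(\eps\bv X\crs)C_0$. Then
\[
\bv\omega=\bv\omega_0+\eps\,C_0^T\mathcal J(\eps\bv X)\dv X ,
\]
where the Jacobian $\mathcal J$ of the exponential map is smooth and
$\mathcal J(\bv0)=I$. For small $\eps$, all these motions lie in $\mathcal N$.

Given an estimator, let $\eps\hv X$ be the Euler vector of $\hat CC_0^T$ if its length
is at most $\eps L'$, and let $\hv X=\bv0$ otherwise. In the first case
$\bv x=\eps(\bv X-\hv X)+O(\eps^2)$. In the second,
$|\bv x|\ge\eps(L'-\sqrt3L)$. If $L'$ is large in terms of $L$ and $W$, both cases
give
\begin{equation}\label{eqn:loss}
\bv x^TW\bv x\ge\eps^2(\bv X-\hv X)^TW(\bv X-\hv X)-O(\eps^3).
\end{equation}

\emph{The information.} Fix $t\ge\tau+h$. Let $\bv\xi_h$ be the piecewise linear
interpolant of $\bv\xi_a(\cdot-t)$ at the nodes needed to cover $[0,t]$. Let $\bv a$
be the direction that shifts $\bv X$ by $\bv\xi_h$ and $\sigma_b\bv\eta_b$ by
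$\bv\xi_b(\cdot-t)$ on $[0,t]$. The second shift moves at most one Gaussian coordinate
of $\bv\eta_b$. After conditioning on the independent remainder of $\bv\eta_b$, the
parameter is finite dimensional and (\ref{eqn:vt}) applies. By (\ref{eqn:model}),
\[
I_{\bv a}=\int_0^t\Big(\bv\xi_h^TS\bv\xi_h
+\sigma_\omega^{-2}\big|C_0^T\dv\xi_h+\bv\xi_b(\cdot-t)\big|^2\Big)
+O_{h,L}(\eps).
\]
The factor $C_0^T$ may be dropped, because either $\bv\xi_b=\bv0$ or $C_0=I$. The prior
contributes $\sigma_b^{-2}\int_{-\tau}^0|\dv\xi_b|^2+O(h^{-1}L^{-2})$. Hence
\[
\Ex\,\big(\bv u^T(\hv X-\bv X)(t)\big)^2\ \ge\
\frac{\big(\bv u^T\bv\xi_a(0)+O(h)\big)^2}
{\mathcal E(\bv\xi)+O(h)+O(h^{-1}L^{-2})+O_{h,L}(\eps)} .
\]
The error terms are uniform in $t$, since the perturbation occupies an interval of
length at most $\tau+h$ within $[0,t]$. They do not depend on the estimator.

Write $W=\sum_i\bv u_i\bv u_i^T$, add the bounds for the $\bv u_i$, and use
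(\ref{eqn:loss}). The loss is bounded, so Fatou's lemma shows that
$\sup_{\mathcal N}R_W$ is at least the upper limit of the time-averaged loss under the
prior. Let $\eps\to0$, $L\to\infty$, $h\to0$ and $\tau\to\infty$, in that order.
\end{proof}

\section{Accuracy of the Generalized Complementary Filter}

Fix weights $k_n>0$ and constant symmetric gains $K_P,K_I>0$, none depending on
$\eps$. The filter is
\begin{subequations}\label{eqn:filt}
\begin{align}
\dd\hat C&=\hat C\circ(\dd\bv\phi)\crs,&
\dd\bv\phi&=\dd\bv y_\omega-\hv b\,\dd t+\hat C^TK_P\,\dd\cv e,\\
\dd\hv b&=-\hat C^TK_I\,\dd\cv e,&
\dd\cv e&=\sum_nk_n(\hat C\,\dd\bv y_n)\times\bv r_n .
\end{align}
\end{subequations}
The circle marks a Stratonovich product, and all other products are It\^o products.
This corresponds to evaluating the correction at the start of a time step and
applying it through the exponential map. The gains are carried in the inertial frame,
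as in the invariant filter of \cite{Bonn09}. For $K_I=k_II$, (\ref{eqn:filt}) is
Jensen's filter with body-frame proportional gain $\hat C^TK_P\hat C$. If also
$K_P=k_PI$, it is Mahony's filter.

Define the constant matrices
\[
M=\sum_nk_n\bv r_n\bv r_n^T,\qquad A=\tr(M)I-M,\qquad
N=\sum_nk_n^2\sigma_n^2(I-\bv r_n\bv r_n^T),
\]
and the error quantities
\[
\tv b=\bv b-\hv b,\qquad \bv z=(\bv x,\tv b),\qquad \bv\beta=\hat C\tv b,\qquad
\bv e=\sum_nk_n(E^T\bv r_n)\times\bv r_n .
\]
As recorded in the Appendix, $\bv e$ is the gradient of $f(E)=\tr(M(I-E))$. The
innovation is $\dd\cv e=\bv e\,\dd t+\eps\,\dd\bv\nu$, where $\bv\nu$ is a Brownian
motion with covariance $N$. Since $\dd\bv\phi\times\dd\bv\phi=\bv0$, the It\^o and
Stratonovich products of $\hat C$ with $\dd\bv\phi$ agree. The error dynamics are
therefore
\begin{subequations}\label{eqn:err}
\begin{align}
\dd E&=-E\circ\Big((\bv\beta+K_P\bv e)\,\dd t
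+\eps\sigma_\omega\hat C\,\dd\bv\eta_\omega+\eps K_P\,\dd\bv\nu\Big)\crs,\\
\dd\tv b&=\hat C^TK_I(\bv e\,\dd t+\eps\,\dd\bv\nu)+\eps\sigma_b\,\dd\bv\eta_b .
\end{align}
\end{subequations}
The motion enters these equations through $\hat C=E^TC(t)$.

Let $\nabla=(\nabla_E,\nabla_b)=(\partial_1,\ldots,\partial_6)$ consist of the
left-invariant derivatives in $E$ and the ordinary derivatives in $\tv b$. The
generator of (\ref{eqn:err}) is
\[
\cL g=\partial_tg-(\bv\beta+K_P\bv e)^T\nabla_Eg+(\hat C^TK_I\bv e)^T\nabla_bg
+\frac{\eps^2}{2}\sum_{i,j}\Sigma_{ij}\partial_i\partial_jg .
\]
The matrix $\Sigma(t,E)\ge Q$ is bounded, smooth in $E$ and Lipschitz in $t$. Its
diagonal blocks are $\sigma_\omega^2I+K_PNK_P$ and
$\sigma_b^2I+\hat C^TK_INK_I\hat C$. The chain rule reads
\begin{equation}\label{eqn:chain}
\cL\varphi(g)=\varphi'(g)\,\cL g+\tfrac12\varphi''(g)\,\Gamma(g),\qquad
\Gamma(g)=\eps^2\,\nabla g^T\Sigma\nabla g .
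\end{equation}

One averaging principle is used repeatedly. Let $g$ be bounded below, with
polynomially bounded derivatives, and let $\ell_1,\ell_2$ be bounded. Then
\begin{equation}\label{eqn:avg}
\cL g\le\ell_2-\ell_1\quad\Longrightarrow\quad\avg{\ell_1}\le\avg{\ell_2}.
\end{equation}
Indeed, the equation for $\tv b$ has bounded coefficients, so all moments are finite at
finite times. It\^o's formula then gives
$\int_0^T\Ex(\ell_1-\ell_2)\,\dd t\le g|_{t=0}-\inf g$.

Below, $c$ and $\kappa$ denote positive constants that may change from line to line.
They, and the constants in $O(\cdot)$, depend only on the sensors, the filter
parameters, $\Omega$, and any radii that have been fixed. They do not depend on $\eps$,
the time, the motion in $\mathcal M$, or the initial state. The noise level $\eps$ is
assumed smaller than such a constant.

The first lemma is the energy balance near the true state.

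\begin{lem}[Local energy balance]\label{lem:loc}
Suppose that $G=K_IA$ is symmetric positive definite and that $V=\Ps(GK_PA)>0$. Put
\begin{equation}\label{eqn:J}
J=\tfrac12\Big(\sigma_\omega^2\,\tr\,G+\tr(GK_PNK_P)+\tr(K_INK_I)+3\sigma_b^2\Big).
\end{equation}
There are a constant $\rho_0>0$ and functions $g_\pm(t,\bv z)$ on $|\bv z|\le\rho_0$,
uniformly bounded together with their gradients, such that
\[
\cL g_\pm\le\mp\big(\bv x^TV\bv x-\eps^2J\big)+\kappa\eps^3,\qquad
c|\bv z|^2\le g_+\le\kappa\big(|\bv z|^2+\eps^3\big).
\]
\end{lem}

\begin{proof}
For $|\bv z|\le1$, the drifts of $\bv x$ and $\tv b$ are $-C\tv b-K_PA\bv x$ and
$C^TG\bv x$, up to $O(|\bv z|^2+\eps^2)$. Let
$g_0=\frac12\bv x^TG\bv x+\frac12|\tv b|^2$. The two terms containing $C$ cancel in
$\cL g_0$, leaving
\[
\cL g_0=-\bv x^TV\bv x+\eps^2J+O\big(|\bv z|^3+\eps^2|\bv z|\big).
\]
As in \cite{Maho08,Jens11}, a cross term supplies dissipation in the bias:
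\[
\cL(\bv x^TC\tv b)=-|\tv b|^2+O\big(|\bv x||\bv z|+|\bv z|^3+\eps^2\big).
\]
For small $\alpha$ and then small $\rho_0$, the function $g_1=g_0+\alpha\bv x^TC\tv b$ is
comparable to $|\bv z|^2$ on $|\bv z|\le\rho_0$. There it satisfies
$\cL g_1\le-c|\bv z|^2+\kappa\eps^2$ and $\Gamma(g_1)\le\kappa\eps^2|\bv z|^2$. By
(\ref{eqn:chain}) and Young's inequality, $g_2=(g_1+\eps^2)^{3/2}$ satisfies
$\cL g_2\le-c|\bv z|^3+\kappa\eps^3$. Take $g_\pm=\pm g_0+\Lambda g_2$ with a large
constant $\Lambda$.
\end{proof}

Over an infinite horizon, noise also carries the filter far from the true state. There
it can linger near an error of $\pi$ rad or acquire a large bias error. The next lemma
shows that such episodes are too rare to affect the balance.

\begin{lem}[Loss of lock is rare]\label{lem:lock}
Suppose that $K_I=k_II$, and that $M$ either has distinct eigenvalues or is a multiple
of $I$. Then, for each fixed $\rho>0$,
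\[
\avg{\,|\bv z|\ge\rho\,}\le\kappa\,\eps^4\log^2(1/\eps).
\]
\end{lem}

\begin{proof}
\emph{A global Lyapunov function.} The function $v=f+|\tv b|^2/(2k_I)$ is comparable to
$|\bv z|^2$ and satisfies $\cL v=-\bv e^TK_P\bv e+O(\eps^2)$ everywhere.

If $M$ has distinct eigenvalues, $f$ has four nondegenerate critical points
$E_0=I,E_1,E_2,E_3$, with distinct values $f_i$ (see the Appendix). Choose a smooth
vector function $\bv\psi(E)$ that equals the Euler vector of $E_i^TE$ near each $E_i$,
and set $\iota=1$. If $M=\mu I$, choose $\bv\psi$ equal to $\bv x$ near $I$ and supported
in $\{\theta<\pi/2\}$, and let $\iota$ be the indicator of that set. In both cases
$\bv\psi=O(\iota|\bv e|)$ and $\nabla_E\bv\psi=\iota\,(I+O(|\bv e|))$.

Put $\lambda=(1+|\tv b|^2)^{1/2}$ and $m=|\tv b|/\lambda$. Along the noise-free dynamics,
\begin{equation}\label{eqn:beta}
\dv\beta=(\hat C\bv\omega+K_P\bv e)\times\bv\beta+k_I\bv e ,
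\end{equation}
with no quadratic term because $\bv\beta\times\bv\beta=\bv0$. It follows that
\[
\cL\big(\bv\psi^T\bv\beta/\lambda^2\big)
=\iota\big(-m^2+O(m|\bv e|+|\bv e|^2)\big)+O(\eps^2).
\]
For small $\alpha$, the function $w=v+\alpha\bv\psi^T\bv\beta/\lambda^2$ thus satisfies
$v/2\le w\le2v$, $\Gamma(w)\le\kappa\eps^2(1+w)$, and
\begin{equation}\label{eqn:w}
\cL w\le-cD+\kappa\eps^2,\qquad D=|\bv e|^2+\iota m^2 .
\end{equation}
It suffices to bound $\avg{w\ge\delta}$ for each small fixed $\delta>0$.

Let $\mathcal I,\mathcal I'\subset\mathbb R$ be fixed finite unions of closed intervals,
with $\mathcal I$ in the interior of $\mathcal I'$. Choose $\varphi$ with
$0\le\varphi'\le1$, $\varphi'=1$ on $\mathcal I$, $\varphi'=0$ off $\mathcal I'$, and
$\varphi''$ compactly supported. Applying (\ref{eqn:avg}) to $\varphi(w)$ gives
\begin{equation}\label{eqn:level}
\avg{D\,1_{w\in\mathcal I}}\le\kappa\eps^2\avg{w\in\mathcal I'} .
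\end{equation}

\emph{Distinct eigenvalues.} Here $D$ is small only near the four points $(E_i,\bv0)$.
Near each, $D$ is comparable to the squared distance from that point, and
$|w-f_i|\le\kappa D$. Take $\delta$ so small that the intervals
$[f_i-3\delta,f_i+3\delta]$ are disjoint. Let $\mathcal I_\delta$ be the set of numbers
at distance at least $\delta$ from all the $f_i$. Then $D\ge c$ when
$w\in\mathcal I_{\delta/2}$, so two applications of (\ref{eqn:level}) give
\begin{equation}\label{eqn:reg}
\avg{w\in\mathcal I_\delta}\le\kappa\eps^2\avg{w\in\mathcal I_{\delta/2}}
\le\kappa\eps^4 .
\end{equation}

It remains to treat the band $|w-f_i|\le\delta$ for $i=1,2,3$. Use $(\bv\psi,\tv b)$ as
coordinates near $(E_i,\bv0)$, and let $\mathcal B$ be the ball of radius $L\eps$ about
that point. For a large constant $L$, (\ref{eqn:w}) gives $\cL w\le-\eps^2$ on
$\{|w-f_i|\le2\delta\}\setminus\mathcal B$. Take $\varphi'\in[0,1]$ equal to $1$ within
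$\delta$ of $f_i$ and to $0$ beyond $2\delta$. Then (\ref{eqn:avg}) and (\ref{eqn:reg})
give, after division by $\eps^2$,
\begin{equation}\label{eqn:band}
\avg{\,|w-f_i|\le\delta\,}\le\kappa\avg{\mathcal B}+\kappa\eps^4 .
\end{equation}

On $\mathcal B$ one has $w>f_i-L_1\eps^2$ for some constant $L_1$. Define
\[
\mathcal H=\{f_i-\delta\le w\le f_i-2L_1\eps^2\}.
\]
Let $\varphi'$ rise from $0$ to $1$ on $[f_i-2\delta,f_i-\delta]$, remain $1$ up to
$f_i-2L_1\eps^2$, and fall to $0$ at $f_i-L_1\eps^2$. Then $\varphi'(w)$ vanishes on
$\mathcal B$. The steep fall does no harm in (\ref{eqn:chain}), because
$\varphi''\le0$ there. Hence
$\avg{\mathcal H}\le\kappa\avg{w\in\mathcal I_\delta}\le\kappa\eps^4$.

A barrier function of Hopf type now compares $\mathcal B$ with $\mathcal H$. Let $\bv u$
be a unit vector along which the Hessian of $f$ at $E_i$ is negative, and put
$\bv\zeta=(\bv\psi,\tv b)/\eps-(L_2\bv u,\bv0)$. On $|\bv\zeta|\le1$,
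\[
w-f_i\le(-cL_2^2+\kappa L_2)\,\eps^2+O(L_2^3\eps^3).
\]
Thus, for a large constant $L_2\ge L+1$, the ball $|\bv\zeta|\le1$ lies in $\mathcal H$
at all times. Let $L_3=L+L_2+1$. On $|\bv\zeta|\le L_3$, the operator $\cL$ written in
$\bv\zeta$ has bounded coefficients and is uniformly elliptic, with constants
independent of $\eps$. For $g=(L_3^2-|\bv\zeta|^2)_+^j$ with $j\ge3$,
\[
\cL g\ge j\,(L_3^2-|\bv\zeta|^2)_+^{j-2}\big(c(j-1)|\bv\zeta|^2-\kappa\big).
\]
For large fixed $j$, the right side is nonnegative on $|\bv\zeta|\ge1$. It is bounded
below by a positive constant on $\mathcal B\subset\{1\le|\bv\zeta|\le L_3-1\}$. Applying
(\ref{eqn:avg}) to $-g$ gives
$\avg{\mathcal B}\le\kappa\avg{\mathcal H}\le\kappa\eps^4$. With (\ref{eqn:reg}) and
(\ref{eqn:band}), this proves $\avg{w\ge\delta}\le\kappa\eps^4$.

\emph{Equal eigenvalues: escape from the half turns.} For $M=\mu I$, the function $D$
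vanishes at every rotation by $\pi$, whatever the bias error. Escape from this set is
proved from the expansion of volume, using Nash's $L^2$ method \cite{Nash58}.

Let $\cL^*$ be the adjoint of the spatial part of $\cL$ with respect to Haar measure
times Lebesgue measure. The vector field $E\bv\beta\crs=(C\tv b)\crs E$ preserves Haar
measure, and the drift of $\tv b$ does not depend on $\tv b$. Therefore
$\cL^*1=\tr(K_PH)+O(\eps^2)$, where $H$ is the Hessian of $f$. At a half turn about
$\bv n$, $H=-2\mu\bv n\bv n^T$. So there are constants $\gamma\in(0,\pi/4)$ and $c_1>0$
with $\cL^*1\le-2c_1$ on $\{\theta\ge\pi-2\gamma\}$.

Start the process at any time, relabeled $0$, from a state with $\theta\ge\pi-\gamma$
and bias error $\tv b_0$. Put $T=8c_1^{-1}\log(1/\eps)$. For a large constant
$\kappa_1$, the bias error stays within $\kappa_1T$ of $\tv b_0$ up to time $T$ with
probability at least $3/4$. Choose a smooth open domain $\mathcal O$ with
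\[
\{\theta\ge\pi-\gamma,\ |\tv b-\tv b_0|\le\kappa_1T\}\subset\mathcal O\subset
\{\theta>\pi-2\gamma,\ |\tv b-\tv b_0|<2\kappa_1T\}.
\]
The density $\varrho$ of the process killed on leaving $\mathcal O$ solves
$\partial_t\varrho=\cL^*\varrho$ with zero boundary values, and $\|\varrho\|_1\le1$. For
$Y=\|\varrho\|_2^2$ and $t>0$, integration by parts gives
\[
\dot Y=\int\varrho^2\,\cL^*1-\int\Gamma(\varrho)
\le-2c_1Y-c\eps^2\|\nabla\varrho\|_2^2 .
\]
H\"older's inequality and the Sobolev inequality on the six-dimensional space
$SO(3)\times\mathbb R^3$ give
\[
Y^{4/3}\le\|\varrho\|_1^{2/3}\|\varrho\|_3^2\le\kappa\big(\|\nabla\varrho\|_2^2+Y\big).
\]
Hence $\dot Y\le-c_1Y-c\eps^2Y^{4/3}$. The second term yields $Y(1)\le\kappa\eps^{-6}$,
and the first then yields $Y(T)\le\kappa\eps^2$. By the Cauchy--Schwarz inequality, the
probability of remaining in $\mathcal O$ until $T$ is at most $\kappa T^{3/2}\eps\le1/4$.
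The process therefore reaches $\theta=\pi-\gamma$ within time $T$ with probability at
least $1/2$. No constant here depends on $\tv b_0$.

\emph{Equal eigenvalues: time spent after escape.} A large bias error could return the
filter to a half turn almost immediately, so one more estimate is needed. Restart the
clock at a state with $\theta=\pi-\gamma$, where $v\ge2\mu$. Let $(q_0,\bv q)$ be a
continuous unit quaternion for $E$, with $q_0(0)=c_0=\sin(\gamma/2)$. Define
\[
Z=q_0+\mathrm i\,\bv q^T\bv\beta/\lambda,\qquad
\Phi(t)=\tfrac12\int_0^t\lambda ,
\]
so that $|Z|\le1$. Equations (\ref{eqn:beta}) and (\ref{eqn:quat}) give
$\cL Z=-\frac{\mathrm i}{2}\lambda Z+O(1)$.

The processes $\exp(\mathrm i\Phi)Z$, $\lambda$ and $v/(1+v)$ thus have bounded drift and
$O(\eps)$ diffusion coefficients. There is then a constant $\tau>0$ such that, with
probability at least $1/2$,
\[
|\exp(\mathrm i\Phi)Z-Z(0)|\le c_0/4,\qquad
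\tfrac12\le\lambda/\lambda(0)\le2,\qquad v\ge\mu
\]
throughout $[0,\tau]$. On this event, $|q_0|\ge c_0/4$ whenever
$\Phi\in[0,c_0/2]+\pi\mathbb Z$. Such values fill at least a fraction $c_0/(2\pi)$ of
$[0,\Phi(\tau)]$, so they occupy a time of at least $c_0\tau/(8\pi)$.

For $\delta\le\mu/2$, let $\mathcal G=\{w\ge\delta,\ |q_0|\ge c_0/4\}$. By the strong
Markov property, a process started with $\theta\ge\pi-\gamma$ spends an expected time of
at least $c$ in $\mathcal G$ during the next $T+\tau$ units. Averaging over the starting
time gives $\avg{\theta\ge\pi-\gamma}\le\kappa T\avg{\mathcal G}$. The rest of
$\{w\ge\delta\}$ lies in $\mathcal G$, and $D\ge c$ on $\mathcal G$. By
(\ref{eqn:level}),
\[
\avg{w\ge\delta}\le\kappa T\avg{\mathcal G}\le\kappa T\eps^2\avg{w\ge\delta/2}.
\]
Applying this twice gives $\avg{w\ge\delta}\le\kappa T^2\eps^4$.
\end{proof}

\begin{thm}[Accuracy is independent of the motion]\label{thm:acc}
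Consider the filter (\ref{eqn:filt}) with $K_I=k_II$. Suppose that $M$ either has
distinct eigenvalues or is a multiple of $I$, and put $W=AK_PA$. For each $\Omega$ there
are $\eps_0,\kappa>0$ such that
\[
\left|R_W-\frac{\eps^2}{2}\Big(\sigma_\omega^2\,\tr\,A+\tr(AK_PNK_P)
+k_I\,\tr\,N+\frac{3\sigma_b^2}{k_I}\Big)\right|\le\kappa\eps^3
\]
for every $\eps\le\eps_0$, every motion in $\mathcal M$, and every initial attitude and
bias error. The same holds with the lower limit in place of the upper limit in the
definition of $R_W$.
\end{thm}

\begin{proof}
Lemma~\ref{lem:loc} applies with $G=k_IA$ and $V=k_IW$. Let $\chi$ be a smooth cutoff
equal to $1$ on $|\bv z|\le\rho_0/2$ and supported in $|\bv z|<\rho_0$. On the whole state
space,
\[
\cL(\chi g_\pm)\le\mp\big(\bv x^TV\bv x-\eps^2J\big)+\kappa\eps^3
+\kappa\,1_{|\bv z|\ge\rho_0/2}.
\]
By (\ref{eqn:avg}) and Lemma~\ref{lem:lock},
$\avg{\pm(\bv x^TV\bv x-\eps^2J)}\le\kappa\eps^3$. Divide by $k_I$.
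\end{proof}

For isotropic sensors, the gains $P_a$ and $-P_c$ of the constant gain MEKF are scalars,
and the value in Theorem~\ref{thm:acc} meets the lower bound.

\begin{thm}[Minimax optimality for isotropic sensors]\label{thm:iso}
Suppose that $S=sI$, and put $p=(\sigma_\omega^2s^{-1}+2\sigma_bs^{-3/2})^{1/2}$.
Consider Mahony's filter with
\[
k_n=\sigma_n^{-2},\qquad k_P=p,\qquad k_I=\sigma_bs^{-1/2}.
\]
For each $\Omega>0$, as $\eps\to0$, its mean square error angle is
\[
R_I=3p\,\eps^2+O(\eps^3),
\]
uniformly over all motions in $\mathcal M$ and all initial errors. The minimax risk over
all estimators is $R_I^*=3p\,\eps^2+o(\eps^2)$.
\end{thm}

\begin{proof}
Here $A=N=sI$ and $M=\frac s2I$. Theorem~\ref{thm:acc} gives
\[
ps^2R_I=\tfrac32\eps^2\big(\sigma_\omega^2s+p^2s^2+2\sigma_b\sqrt s\big)+O(\eps^3)
=3p^2s^2\eps^2+O(\eps^3).
\]
Theorem~\ref{thm:low} supplies the matching lower bound, since $\tr\,P_a=3p$.
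\end{proof}

Theorem~\ref{thm:low} also limits what can be gained on a favorable motion. Uniformly
over a neighborhood of any given motion, no estimator improves on this filter, to leading
order, by more than the factor
\[
\frac{\tr\,P_a}{\tr\,P_0}=\Big(1+\frac{2\sigma_b}{\sigma_\omega^2\sqrt s}\Big)^{1/2}.
\]
For example, take $\eps\sigma_\omega=10^{-3}$, $\eps\sigma_b=10^{-5}$ and
$\eps/\sqrt s=10^{-2}$, in units of radians and seconds. The factor is then below $1.1$,
which is less than $5\%$ in root mean square error.

\section{Anisotropic Sensors}

For general $S$, the integral gain $-P_c$ is not a scalar, and Lemma~\ref{lem:lock} does
not apply. Recovery from large errors can be delegated to a second filter. Combining a
global observer with a locally accurate one is a known idea \cite{Stov18,Asto20}, used
here in the following form.

Alongside (\ref{eqn:filt}), run a Mahony filter with state $(\hat C',\hv b')$ whose
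weights give distinct eigenvalues. Such weights always exist: give two non-parallel
references a large and a small weight, and give the others much smaller weights. Measure
distance on $SO(3)\times\mathbb R^3$ by the Euclidean combination of rotation angle and
bias difference. Start both filters from the same arbitrary state. Whenever their distance
reaches $\rho$, reset $(\hat C,\hv b)$ to $(\hat C',\hv b')$. The output $\hat C$ is called
the \emph{guarded} filter.

Between resets, $(\hat C\hat C'^T,\hv b-\hv b')$ has bounded drift and diffusion
coefficients, so resets do not accumulate. All gains are constant, and no covariance is
propagated.

\begin{thm}[Arbitrary sensor geometry]\label{thm:aniso}
Let $k_n=\sigma_n^{-2}$, and fix $\Omega>0$. The following statements hold as $\eps\to0$,
for every sufficiently small fixed $\rho$, uniformly over $\mathcal M$ and over initial
errors.
\begin{enumerate}
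\item[(i)] For $W=S^{3/2}P_a$, the guarded constant gain MEKF, with $K_P=P_a$ and
$K_I=-P_c$, is minimax:
\[
R_W\le\eps^2\,\tr(WP_a)+O(\eps^3),\qquad R_W^*=\eps^2\,\tr(WP_a)+o(\eps^2).
\]
\item[(ii)] For every $W>0$ that commutes with $S$, including $W=I$, there are constant
gains for which the guarded filter satisfies
\[
R_W\le3^{1/4}\eps^2\,\tr(WP_a)+O(\eps^3)\le\big(3^{1/4}+o(1)\big)R_W^* .
\]
\end{enumerate}
\end{thm}

\begin{proof}
Suppose first that the gains satisfy the hypotheses of Lemma~\ref{lem:loc}, and let
$\rho\le\rho_0/2$. Write $\bv z'$ for the error of the auxiliary filter. Choose a smooth
cutoff $\chi(\bv z')\in[0,1]$ equal to $1$ on $|\bv z'|\le\rho'/2$ and supported in
$|\bv z'|<\rho'$, where $\rho'<\rho$. On its support, $|\bv z|\le\rho+\rho'\le\rho_0$, so
$\chi(\bv z')g_+(t,\bv z)$ is well defined and bounded.

A reset on that support takes $|\bv z|$ from at least $\rho-\rho'$ to at most $\rho'$. If
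$\rho'/\rho$ and $\eps$ are small, the bounds on $g_+$ show that every such reset decreases
$g_+$. Between resets, the drift of $\chi g_+$ is at most
\[
-\bv x^TV\bv x+\eps^2J+\kappa\eps^3+\kappa\,1_{|\bv z'|\ge\rho'/2}.
\]
Downward jumps preserve the proof of (\ref{eqn:avg}). Lemma~\ref{lem:lock}, applied to the
auxiliary filter, therefore gives
\begin{equation}\label{eqn:guard}
R_V\le\eps^2J+\kappa\eps^3 .
\end{equation}

It remains to choose the gains. Here $A=N=S$. In a common eigenbasis, let $S=\diag(s_i)$
and $W=\diag(w_i)$. For any $p_i>0$, set
\[
u_i=\frac{w_i}{s_i^{3/2}p_i},\qquad k=\frac{\sqrt3\,\sigma_b}{|\bv u|},\qquad
K_P=\diag(p_i),\qquad K_I=k\,\diag\big(u_is_i^{-1/2}\big).
\]
Then $G$ is diagonal and positive, and $V=kW$. Equations (\ref{eqn:J}) and
(\ref{eqn:guard}) give $R_W\le\eps^2U+O(\eps^3)$, where
\[
U=\frac Jk=\frac12\sum_iw_i\Big(p_i+\frac{\sigma_\omega^2}{s_ip_i}\Big)
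+\sqrt3\,\sigma_b|\bv u| .
\]

For (i), take $K_P=P_a$. Then every $u_i$ equals $1$, $K_I=-P_c$, and
$\sqrt3|\bv u|=\sum_iu_i$. Using (\ref{eqn:P}), $U=\sum_iw_ip_i=\tr(WP_a)$.

For (ii), take $p_i^2=\sigma_\omega^2s_i^{-1}+2\sqrt3\,\sigma_bs_i^{-3/2}$. Since
$|\bv u|\le\sum_iu_i$, it follows that $U\le\sum_iw_ip_i\le3^{1/4}\,\tr(WP_a)$.

In both cases, the comparison with $R_W^*$ follows from Theorem~\ref{thm:low}.
\end{proof}

\section{Conclusions}

The Lyapunov function that proves the stability of the complementary filter also
determines its accuracy. At small noise and with isotropic vector sensors, the gains
computed for a body at rest give the same long-run mean square attitude error along every
motion of bounded rate, and no estimator does better in the worst case. For other sensor
geometries, guarded constant gain filters are minimax for one weighting of the principal
axes and within a factor $3^{1/4}$ for all of them.

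The exact minimax constant for the remaining weightings is not determined here. The
results assume continuous measurements and equal gyro noise on the three axes, and the
admissible noise level depends on the rate bound. They concern time-averaged attitude
error, so the full MEKF may still be preferable for its transients or its bias estimate.

\section*{Appendix}

The notation follows \cite{Jens11} where possible. Table~\ref{tbl:notation} collects the
recurring symbols.

\begin{table}[h]
\caption{Notation}\label{tbl:notation}\centering
\begin{tabular}{ll}
\hline
Symbol & Meaning\\
\hline
$\bv a\crs$ & Matrix of the map $\bv u\mapsto\bv a\times\bv u$\\
$\Ps(B)$ & Symmetric part $\frac12(B+B^T)$\\
$E,\ \bv x,\ \theta$ & Attitude error, its Euler vector, and its angle\\
$\tv b,\ \bv\beta$ & Bias error, and its image under $\hat C$\\
$S$ & Information matrix of the vector sensors\\
$A,\ N$ & Linearized slope and noise covariance of the innovation\\
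$\avg{\cdot}$ & Upper long-run average of the expectation\\
\hline
\end{tabular}
\end{table}

The gradient and Hessian of $f(E)=\tr(M(I-E))$ are defined by differentiating
$f(E\exp(t\bv a\crs))$ at $t=0$. With $\bv a\crs^2=\bv a\bv a^T-|\bv a|^2I$, this gives
\[
\nabla_Ef=\bv e=A\bv x+O(|\bv x|^2),\qquad H=\tr(ME)I-\Ps(ME).
\]
If $E$ has axis $\bv n$ and unit quaternion
$(q_0,\bv q)=(\cos\frac\theta2,\sin\frac\theta2\,\bv n)$, then
\[
f=(1-\cos\theta)\,\bv n^TA\bv n=2\,\bv q^TA\bv q .
\]
Thus $f$ is the quadratic form $\diag(0,2A)$ on the unit sphere in $\mathbb R^4$. When $M$
has distinct eigenvalues, so does this form. Its critical points are then its
eigenvectors, which represent the identity and three half turns. They are nondegenerate,
they have distinct values, and each half turn has a direction in which the Hessian is
negative.

When $M=\mu I$, one has $\bv e=2\mu\sin\theta\,\bv n$. At a half turn,
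$E=2\bv n\bv n^T-I$ and $H=-2\mu\bv n\bv n^T$.

Finally, the equation $\dot E=-E\bv a\crs$ is equivalent to
\begin{equation}\label{eqn:quat}
\dot q_0=\tfrac12\bv q^T\bv a,\qquad
\dv q=-\tfrac12\big(q_0\bv a+\bv q\times\bv a\big).
\end{equation}
It is used above with $\bv a=\bv\beta+K_P\bv e$.

\end{document}
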